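# Counting the graphs on which SDP relaxations of Max-Cut are exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is exact if its Goemans–Williamson bound equals its maximum cut. We show that the fraction of graphs on $n$ labelled vertices that are exact is $e^{-(c_*+o(1))n}$, where $c_*\approx0.852$ is given by an explicit saddle point. The same rate holds in $G(n,p)$ whenever $np(1-p)\ge(\log n)^5$. It also holds for every fixed level of the Lasserre hierarchy. We then describe the typical exact graph. It is not a join, a lexicographic product or a vertex split of smaller graphs, and its cut margins follow an explicit limit law. Its SDP optimum is unique, so a conjecture of Mirka and Williamson that is false in general holds for almost all exact graphs.

## 1. Introduction

The Max-Cut problem asks for a bipartition of the vertices of a graph that cuts as many edges as possible. The semidefinite programming (SDP) relaxation of Goemans and Williamson [GW], equivalent to the eigenvalue bound of Delorme and Poljak [DP], gives an efficiently computable upper bound. When a cut attains this bound, the graph is called *exact*, and the dual solution certifies that the cut is optimal.

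Exact graphs have mostly been studied one family at a time. Recognizing them is NP-complete even without weights [Bh], so an efficiently checkable description of all of them is unlikely. One can still ask how many there are, what most of them look like, and how many more a stronger relaxation would certify. We address these three questions.

### 1.1 Overview and our contributions

Early exact families appear in [DP, LP, Ka]. Bhardwaj, Gogoi, Narayanan and Pathapati [BGNP] added two families of joins and studied how lexicographic products and vertex splitting preserve exactness. They asked how prevalent such structured classes are, and whether exactness can be inferred from a small structural core. They also disproved the conjecture of Mirka and Williamson [MW] that an exact graph with a unique maximum cut has a unique SDP optimum. Optimal faces and ranks are studied further in [BCN, BN], strict complementarity in [CT], and the geometry of the set of exact objectives in [CHS].

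Random graphs of large degree typically have an integrality gap [DMS, MS]. In planted models, closely related relaxations become exact at the exact recovery threshold [Ba, HWX]. To our knowledge, the exponential rate of exactness was not known.

**Table 1.** The share of all labelled graphs on $n$ vertices.

| Class | Fraction |
|---|---|
| Bipartite graphs | $2^{-n^2/4+O(n)}$ |
| The two join families of [BGNP] | $2^{-\Omega(n^2)}$ |
| All exact graphs (Theorem 2) | $(0.4266\ldots+o(1))^n$ |
| Graphs exact at a fixed Lasserre level (Theorem 2) | $(0.4266\ldots+o(1))^n$ |

Our contributions are as follows.

1. *The number of exact graphs.* We determine the exponential rate of exactness and show that it does not depend on the edge density, except near the extremes.
2. *Stronger relaxations.* Neither the triangle inequalities nor any fixed level of the Lasserre hierarchy changes the rate.
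3. *Typical structure.* Almost every exact graph has a unique SDP optimum and no nontrivial module. We also determine its maximum cut to second order.

The counting argument is related to the enumeration of local optima in spin glasses [BM, ADLO] and of friendly bisections [MSS]. There the condition on a cut can be checked vertex by vertex, whereas here it is spectral. For the hierarchy we extend a Gram matrix to higher pseudomoments. This approach appears in [MRX], and sums over forests were used for it by Kunisky [Ku]; see also [GJJPR]. We need a version for strongly biased variables and prove it in full.

## 2. Preliminaries

Graphs are simple, with vertex set $[n]$, edge set $E$, adjacency matrix $A$ and Laplacian $\mathcal L_G$. A cut is a vector $x\in\{\pm1\}^n$. A *nontrivial module* is a vertex set $T$ with $2\le|T|<n$ such that each vertex outside $T$ is adjacent to all of $T$ or to none of it.

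We write $\varphi$ for the standard normal density and $\|\cdot\|$ for the Euclidean or operator norm. The average of the coordinates of $v$ is $\operatorname{avg}(v)$, and $|v|_1=\operatorname{avg}(|v|)$. Scalar functions act on vectors coordinatewise, and $v_+,v_-\ge0$ are the positive and negative parts. "With high probability" (w.h.p.) means with probability $1-o(1)$.

For $G\sim G(n,p)$, put $\sigma^2=p(1-p)$. The *margin* of vertex $i$ in the cut $x$ is
$$h_i=\frac{\#\{\text{cut edges at }i\}-\#\{\text{uncut edges at }i\}}{\sigma\sqrt n}.$$

### 2.1 Relaxations for Max-Cut

The Goemans–Williamson relaxation and its dual are
$$\max\{\tfrac14\langle\mathcal L_G,X\rangle:\ X\succeq0,\ X_{ii}=1\},\qquad \min\{\mathbf 1^\top y:\ S=\operatorname{Diag}(y)-\tfrac14\mathcal L_G\succeq0\}.$$
The matrix $xx^\top$ is optimal if and only if some feasible $S$ satisfies $Sx=0$, and this equation determines $S$. If moreover $\operatorname{rank}S=n-1$, complementary slackness makes $xx^\top$ the only optimum.

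A *level-$\ell$ pseudoexpectation* is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2\ell$ on the Boolean cube, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le\ell$. Level $\ell$ of the Lasserre hierarchy [La] maximizes the pseudoexpected cut size. We call $G$ *$\ell$-exact* if this value equals $\mathrm{MAXCUT}(G)$. Level 1 is the Goemans–Williamson relaxation, and level 2 implies the triangle inequalities.

## 3. Main Results

For $a\in\mathbb R$ and $t>0$, define
$$F(a,t)=\frac{t^2}2-at+\log\int_0^\infty\varphi(u-a)\,e^{-t/u}\,du .$$

**Proposition 1.** *The problem $\min_{t>0}\max_aF(a,t)$ has a unique solution $(a_*,t_*)$, and $F(a_*,t_*)\le-1$.*

Put
$$J=-F(a_*,t_*),\qquad c_*=J-\log2>0,\qquad g_*=t_*-a_*.$$
Numerical integration gives $c_*\approx0.8519$, $t_*\approx1.147$ and $g_*\approx0.877$. The proofs do not use these decimals.

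**Theorem 2.** *Let $p=p(n)$ satisfy $np(1-p)\ge(\log n)^5$. For every fixed $\ell\ge1$,*
$$\mathbb P\big(G(n,p)\text{ is }\ell\text{-exact}\big)=e^{-(c_*+o(1))n}.$$

**Corollary 3.** *There are $2^{\binom n2}e^{-(c_*+o(1))n}$ exact graphs on $[n]$. The same formula holds for every relaxation lying between level 1 and a fixed level of the hierarchy.*

The formula has a simple interpretation. A cut is certified essentially when its margins satisfy $h_i\ge u_i+\operatorname{avg}(1/u)$ for some positive vector $u$. This has probability $e^{-Jn+o(n)}$ for a given bisection, and there are $2^{n-o(n)}$ bisections.

**Remark.** Some restriction on $p$ is necessary. Let $n$ be even and $1-p=d/n$, with fixed $d<2\log2$. W.h.p. the complement has linearly many isolated vertices, its largest component has fewer than $n/2$ vertices, and all its other components have size $o(n)$. The components can then be grouped into two equal halves. Thus $G$ is a balanced join, which is exact by [BGNP].

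### 3.1 The typical exact graph

Let $\nu_*$ be the probability law on $(g_*,\infty)$ with density proportional to
$$\exp\Big(-\frac{(h-t_*)^2}2-\frac{t_*}{h-g_*}\Big).$$

**Theorem 4.** *Fix $p\in(0,1)$, and condition $G(n,p)$ on being exact.*

1. *With probability $1-O(n^{-1/2})$, the optimal dual slack has rank $n-1$. In particular, the SDP optimum and the maximum cut partition are unique.*
2. *Fix $\delta>0$ and a Lipschitz function $f$. With probability $1-e^{-\Omega(n)}$, every maximum cut satisfies $|\mathbf1^\top x|\le\delta\sqrt n$ and $|\operatorname{avg}f(h)-\int f\,d\nu_*|\le\delta$. Consequently, w.h.p.,*
$$\mathrm{MAXCUT}(G)=\tfrac12|E|+\big(\tfrac12\sigma t_*+o(1)\big)n^{3/2}.$$
3. *For each $\theta\in(0,1)$ there is $\tau>0$ such that the following holds for large $n$. If an event depends on at most $\tau n^2$ specified vertex pairs and has unconditional probability at most $e^{-\theta n}$, then its conditional probability is at most $e^{-\theta n/2}$.*
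4. *With probability $1-e^{-\Omega(n)}$, the graph has no nontrivial module.*

For $p=1/2$, this describes a uniformly random exact graph. Part 1 gives the conclusion of the Mirka–Williamson conjecture for almost all exact graphs. By part 4, almost none of them is a join, a lexicographic product or a vertex split of smaller graphs. By part 2, exactness typically comes from a margin of order $\sqrt n$ edges spread over the whole vertex set.

## 4. Proofs

We prove the lower bound in Theorem 2 first. Two lemmas then turn exactness into a condition on the margins, and a large deviation estimate gives the upper bound.

### 4.1 Additional notation

Fix a cut $x$; all estimates are uniform in $x$. Put $R=1/(\sigma\sqrt n)\le(\log n)^{-5/2}$, and define
$$W_{ij}=-Rx_ix_j(A_{ij}-p)\quad(i\ne j),\qquad W_{ii}=0,\qquad r=W\mathbf1.$$
The entries $W_e$ above the diagonal are independent and centered, with variance $1/n$. Each takes a *low* and a *high* value, which differ by $R$ and have probabilities at least $\sigma^2$. We have
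$$h=r-pR(\mathbf1^\top x)\,x+pR\mathbf1. \tag{1}$$
Define
$$M=\operatorname{Diag}(h)-W+pR(xx^\top-I)=-R\sum_{ij\in E}x_ix_j(e_i-e_j)(e_i-e_j)^\top. \tag{2}$$
Moving a set with indicator vector $y$ across the cut decreases the cut size by $y^\top My/R$.

Let $\mathcal E_x^\ell$ be the event that the cut $x$ attains the level-$\ell$ value. The dual slack with $Sx=0$ satisfies $M=4R\operatorname{Diag}(x)S\operatorname{Diag}(x)$. Hence $\mathcal E^1_x=\{M\succeq0\}$.

Let $\mathcal A_\varepsilon$ be the set of $d\in\mathbb R^n$ for which some $u\in\mathbb R^n_{>0}$ satisfies
$$\big|\big(u+\operatorname{avg}(1/u)\mathbf1-d\big)_+\big|_1\le\varepsilon.$$
If $d\in\mathcal A_\varepsilon$ and $|d'-d|_1\le\varepsilon'$, then $d'\in\mathcal A_{\varepsilon+\varepsilon'}$.

### 4.2 Some useful results

1. For deterministic $u\in\mathbb R_{>0}^n$, w.h.p. and uniformly in $u$,
$$\lambda_{\max}(W-\operatorname{Diag}u)\le\operatorname{avg}(1/u)+o(1). \tag{3}$$
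Indeed, for deterministic symmetric $A_0$, the sharp matrix concentration theorem of Brailovskaya and van Handel [BvH] and Lehner's formula [Le] give, w.h.p.,
$$\lambda_{\max}(A_0+W)\le\inf_{Z\succ0}\lambda_{\max}\big(A_0+Z^{-1}+\mathbb E[WZW]\big)+O\big(n^{-1/4}\log^{3/4}n+R^{1/3}\log^{2/3}n\big).$$
Take $A_0=-\operatorname{Diag}u$ and $Z=\operatorname{Diag}(1/u)$. Applying (3) to $\pm W$ also gives $\|W\|\le3$ w.h.p.

2. *Talagrand's inequality* [BLM]. A convex $L$-Lipschitz function of the $W_e$ deviates from its median by at least $\delta$ with probability at most $4\exp(-\delta^2/(4L^2R^2))$.

3. By Bernstein's inequality and a union bound over sign vectors, there is a constant $K\ge10$ such that the event
$$\mathcal K=\{a^\top Wb\le Kn\text{ for all }a,b\in[-1,1]^n\}$$
fails with probability at most $e^{-(J+2)n}$. On $\mathcal K$ we have $|r|_1\le K$. If in addition $x$ is a maximum cut, then $h\ge0$, and averaging (1) gives
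$$|h|_1\le K+1,\qquad(\mathbf1^\top x/n)^2\le(K+1)R. \tag{4}$$

A cut that violates the second inequality in (4) has $\mathbb P(\mathcal E_x^\ell)\le e^{-(J+2)n}$. We therefore assume that inequality from now on. Both sides of $x$ then have $(\frac12+o(1))n$ vertices.

### 4.3 Proof of Proposition 1

Let $u>0$ have density proportional to $\varphi(u-a)e^{-t/u}$. Differentiation gives
$$F_a=\mathbb Eu-a-t,\quad F_t=t-a-\mathbb Eu^{-1},\quad F_{aa}=\operatorname{Var}u-1,\quad F_{tt}=1+\operatorname{Var}u^{-1}.$$
The Brascamp–Lieb variance inequality gives $\operatorname{Var}u\le\mathbb E(1+2t/u^3)^{-1}<1$. Thus $F$ is strictly concave in $a$ and strictly convex in $t$. It tends to $-\infty$ as $a\to\pm\infty$. So the inner maximizer is unique, and $\bar F(t)=\max_aF(a,t)$ is smooth and strictly convex.

Integration by parts gives
$$\mathbb Eu-a=t\,\mathbb Eu^{-2},\qquad \mathbb Eu^2=1+a\,\mathbb Eu+t\,\mathbb Eu^{-1}.$$
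At the inner maximizer $\mathbb Eu=a+t$, so $\mathbb Eu^{-2}=1$ and $0\le\operatorname{Var}u=1-t(\mathbb Eu-\mathbb Eu^{-1})$. Hence $2<\mathbb Eu+\mathbb Eu^{-1}\le2+1/t$. The derivative $\bar F'(t)=2t-\mathbb Eu-\mathbb Eu^{-1}$ therefore changes sign in $(1,2)$, which gives $t_*$. Finally, $1/u\ge2-u$ implies $F(a,1)\le-1$ for all $a$. $\square$

At the saddle point $\mathbb Eu^{-1}=g_*$, and $u+g_*$ has law $\nu_*$ and mean $2t_*$. Substituting the density gives
$$\int\nu_*\log(\nu_*/\varphi)-\tfrac14\Big(\int h\,d\nu_*\Big)^2=J. \tag{5}$$

### 4.4 Proof of the lower bound in Theorem 2

Let $|\mathbf1^\top x|\le1$. We show that
$$\mathbb P(M\succeq0,\ \operatorname{rank}M=n-1)\ge e^{-Jn-o(n)}. \tag{6}$$
These events are disjoint for distinct partitions, and there are $2^{n-o(n)}$ such partitions. Thus (6) gives the lower bound for every $\ell$.

We will steer the row sums of a typical $W$ to prescribed values while barely changing its quadratic form on $\mathbf1^\perp$. The change of measure is in the spirit of the fluctuation identity of Crooks [Cr].

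**The targets.** Fix a small $\delta>0$. Let $u_1,\dots,u_n$ be independent of each other and of $W$, with the saddle point law of $u$ conditioned on $[\delta,1/\delta]$. Put $\zeta_i=u_i+\mathbb Eu_i^{-1}+\delta$, and let $\nu$ be its density. By (5),
$$J_\delta:=\int\nu\log(\nu/\varphi)-\tfrac14(\mathbb E\zeta_1)^2\longrightarrow J\qquad(\delta\to0).$$
Let $\Sigma=I+\mathbf1\mathbf1^\top/n$, and let $\Gamma$ be the density of $N(0,\Sigma)$. We have $\det\Sigma=2$ and $\Sigma^{-1}=I-\mathbf1\mathbf1^\top/(2n)$. The law of large numbers gives, w.h.p.,
$$\nu^{\otimes n}(\zeta)=e^{J_\delta n+o(n)}\,\Gamma(\zeta). \tag{7}$$
Set $v=\Sigma^{-1}(\zeta-r)$. W.h.p., $|r|_1$ and $|v|_1$ are $O(1)$, while $\|r\|_\infty$ and $\|v\|_\infty$ are $O(\sqrt{\log n})$. We consider only such outcomes.

**The perturbation.** Let $P$ be the law of $W$, and define $P_v(W)=P(W)e^{v^\top r-\Lambda(v)}$, where $\Lambda(v)$ normalizes the measure. This is a product measure that tilts the entry $e=ij$ by $\theta_e=v_i+v_j$. The tilted entry has mean $(\theta_e/n)(1+O(|\theta_e|R))$. The second-order terms of $\Lambda$ are even, so
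$$\Lambda(v/2)-\Lambda(-v/2)=O(nR\|v\|_\infty^3)=o(n). \tag{8}$$

Put $\lambda=(\log n)^{-3/2}$. Obtain $W'$ by resampling each entry of $W$ independently with probability $\lambda$, using the law
$$\lambda^{-1}\big(P_{v/2,e}-(1-\lambda)P_{-v/2,e}\big).$$
Since $|\theta_e|R=o(\lambda)$, this is a probability law equal to $(1+o(1))P_e$. The resulting transition kernel $T_v$ maps $P_{-v/2}$ to $P_{v/2}$. Moreover,
$$W'_{ij}=(1-\lambda)W_{ij}+\frac{v_i+v_j}{n}\,(1+O(\lambda))+N_{ij}.$$

Given $(W,v)$, the $N_{ij}$ are independent and centered, with $|N_{ij}|\le R$ and variance $O(\lambda(1/n+W_{ij}^2))$. When $\|W\|\le3$, the variances in each row sum to $O(\lambda)$. The scalar and matrix Bernstein inequalities [Tr] then show that, w.h.p., both $\|N\mathbf1\|_\infty$ and $\|N\|$ are $O(\sqrt{\lambda\log n}+R\log n)=o(1)$.

With $r'=W'\mathbf1$, it follows that
$$\|r'-\zeta\|_\infty=o(1),\qquad y^\top W'y\le y^\top Wy+o(1)\|y\|^2\quad(y\perp\mathbf1).$$
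By (1)–(3), the matrix $M'$ associated with $W'$ is at least $(\delta-o(1))I$ on $\mathbf1^\perp$. Since $M'\mathbf1=0$, the matrix $W'$ lies in the event in (6).

**The cost.** Let $\mathcal G$ be the event that all these high-probability statements hold. Changing variables from $\zeta$ to $v$ gives
$$\tfrac12\le\int\sum_{W,W'}\mathbf 1_{\mathcal G}\;2\nu^{\otimes n}(\zeta)\,P(W)\,T_v(W,W')\,dv. \tag{9}$$
On $\mathcal G$,
$$\Gamma(\zeta)=\Gamma(r)\,e^{-v^\top(r+\zeta)/2}=e^{o(n)}\,\Gamma(r'-\Sigma v)\,e^{-v^\top(r+r')/2}.$$
Together with (7) and (8), this yields
$$\nu^{\otimes n}(\zeta)P(W)\le e^{J_\delta n+o(n)}\,\Gamma(r'-\Sigma v)\,P_{-v/2}(W)\,\frac{P(W')}{P_{v/2}(W')}.$$
Insert this in (9), keeping from $\mathcal G$ only the restrictions on $v$ and $W'$. The sum over $W$ cancels $P_{v/2}(W')$, and $2\Gamma(r'-\Sigma v)$ integrates to at most one. So the event in (6) has probability at least $e^{-J_\delta n-o(n)}$. Let $\delta\to0$. $\square$

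### 4.5 A spectral lemma

We need a converse to (3) that uses only test matrices with small off-diagonal entries. Define
$$\mathcal Y_\eta=\{Y:\ 0\preceq Y\preceq I,\ |Y_{ij}|\le\eta\text{ for }i\ne j\},\qquad Q_\eta(d)=\frac1n\max_{Y\in\mathcal Y_\eta}\langle W-\operatorname{Diag}d,\,Y\rangle.$$
The function $Q_\eta$ is nonincreasing in $d$ and 1-Lipschitz for $|\cdot|_1$. Diagonal test matrices give $Q_\eta(d)\ge|d_-|_1$.

**Lemma 5.** *For each $\varepsilon>0$ there is $\delta\in(0,1)$ such that the following holds for every fixed $\eta>0$. With probability $1-e^{-\omega(n)}$, every $d$ with $|d|_1\le5K$ and $Q_\eta(d)\le\delta$ belongs to $\mathcal A_\varepsilon$.*

*Proof.* Fix a small $\alpha>0$ and a deterministic $d\ge0$. We first show that if $Q_\eta(d)$ has median at most $\alpha^7$, then $d\in\mathcal A_{C\alpha}$ for large $n$, where $C$ is an absolute constant.

Put $H=\operatorname{Diag}d-W$. For a fixed nonreal $z$, let $U=(H-z)^{-1}$, and let $U^{(i)}$ be the resolvent with row and column $i$ deleted. The Schur complement formulas are
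$$U_{ij}=U_{ii}\sum_kW_{ik}U^{(i)}_{kj}\quad(i\ne j),\qquad \frac1{U_{ii}}=d_i-z-\sum_{j,k}W_{ij}U^{(i)}_{jk}W_{ik}. \tag{10}$$
Row $i$ of $W$ is independent of $U^{(i)}$, and both resolvents have norm at most $1/|\operatorname{Im}z|$. Bernstein's inequality therefore gives $\max_{i\ne j}|U_{ij}|=o(1)$ w.h.p.

Every compactly supported continuous $f$ is a uniform limit of linear combinations of functions $(\,\cdot-z)^{-1}$. Hence, if $0\le f\le1$, then $f(H)\in\mathcal Y_\eta$ w.h.p. Choose $f=1$ on $[-3,-\alpha/2]$ and $f=0$ on $[0,\infty)$. Since $H\succeq-3I$ w.h.p., the assumption on the median shows that, with probability at least $\frac12-o(1)$, at most $2\alpha^6n$ eigenvalues of $H$ lie below $-\alpha/2$.

Now take $z=-\alpha+\mathrm i\alpha^3$ and $m=\operatorname{tr}U/n$. On the event just described, the spectral decomposition gives
$$|m|\le3/\alpha,\qquad0\le\operatorname{Im}m\le5\alpha,\qquad\operatorname{avg}\big((\operatorname{Re}U_{ii})_-\big)\le2\alpha^3. \tag{11}$$
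The quadratic form in (10) has conditional mean $\operatorname{tr}U^{(i)}/n=m+O_\alpha(1/n)$ and conditional variance $O_\alpha(R^2)$. Thus some outcome satisfies both (11) and
$$\operatorname{avg}(\Delta)=O(\alpha),\qquad\text{where }\ b_i=d_i-\operatorname{Re}m,\quad\Delta_i=|1/U_{ii}-b_i|.$$

For this outcome, set $u_i=1/|U_{ii}|$. Since $\operatorname{Im}U_{ii}\ge0$, (11) gives $\operatorname{avg}(1/u)\le\operatorname{Re}m+O(\alpha)$. Hence
$$u_i+\operatorname{avg}(1/u)-d_i\le\Delta_i+2(b_i)_-+O(\alpha).$$
If $b_i<-2\Delta_i$, then $\operatorname{Re}U_{ii}\le-2/(9|b_i|)$. In this case also $|b_i|\le3/\alpha$, because $d_i\ge0$. So for every $i$,
$$(b_i)_-\le2\Delta_i+41\alpha^{-2}(\operatorname{Re}U_{ii})_-.$$
Averaging proves $d\in\mathcal A_{C\alpha}$.

Choose $\alpha$ with $C\alpha+\alpha^7\le\varepsilon$, and put $\delta=\alpha^7/2$. As a function of the $W_e$, the quantity $Q_\eta(d)$ is convex and $\sqrt{2/n}$-Lipschitz. By Talagrand's inequality, each fixed $d\ge0$ outside $\mathcal A_{C\alpha}$ satisfies
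$$\mathbb P(Q_\eta(d)\le\delta)\le4e^{-\delta^2n/(8R^2)}=e^{-\omega(n)}.$$
Take a union bound over the $e^{O(n)}$ such points of $\delta\mathbb Z_{\ge0}^n$ with $|d|_1\le6K$.

Finally, given $d$ as in the lemma, round $d_+$ upward to $d'\in\delta\mathbb Z^n$. Then $Q_\eta(d')\le\delta$, so $d'\in\mathcal A_{C\alpha}$. Since $|d'-d|_1\le2\delta$, we get $d\in\mathcal A_\varepsilon$. $\square$

### 4.6 An extension lemma

This subsection is deterministic, its notation is local, and it is needed only for $\ell>1$. For $y\in\{0,1\}^n$ and biases $q_i\in(0,1)$, put
$$\chi_i=\frac{y_i-q_i}{\sqrt{q_i(1-q_i)}},\qquad\gamma_i=\frac{1-2q_i}{\sqrt{q_i(1-q_i)}},\qquad \chi_S=\prod_{i\in S}\chi_i.$$
Then $\chi_i^2=1+\gamma_i\chi_i$.

**Lemma 6.** *For each $b\in(0,1)$ there is $q_{\max}>0$ such that, for all $\ell,L\ge1$ and $q_{\min}>0$, some $\eta>0$ has the following property. Let $q\in[q_{\min},q_{\max}]^n$. Let $X\succeq0$ have unit diagonal, $\|X\|\le L$, and off-diagonal entries at most $\eta$ in absolute value. Then there is a level-$\ell$ pseudoexpectation with*
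$$\tilde{\mathbb E}\chi_i=0,\qquad\tilde{\mathbb E}\chi_i\chi_j=b^2X_{ij}\quad(i\ne j).$$

*Proof.* Implied constants may depend on $b,\ell,L,q_{\min}$, but not on $n$ or $\eta$.

**Step 1: vertex weights.** For each $i$ we choose numbers $\alpha_m,\beta_m$, suppressing $i$ from the notation. Start with $\alpha_2=1$, $\beta_0=0$, $\beta_1=b$ and $\beta_2=b\gamma$. Write
$$\omega_m=\mathbf 1_{m=0}+\gamma\beta_m-\sum_{j=0}^m\binom mj\beta_j\beta_{m-j}.$$
On a space with basis $\mathbf a_1,\dots,\mathbf a_\ell,\mathbf c_0,\dots,\mathbf c_\ell$, define a symmetric form by
$$(\mathbf a_j,\mathbf a_k)=\alpha_{j+k},\qquad(\mathbf c_j,\mathbf a_k)=\beta_{j+k},\qquad(\mathbf c_j,\mathbf c_k)=\omega_{j+k}.$$
Its matrix on $\mathbf a_1,\mathbf c_0,\mathbf c_1/\gamma$ is
$$\begin{pmatrix}1&b&b\\b&1&b\\b&b&b-2b^2/\gamma^2\end{pmatrix},$$
which is positive definite when $q_{\max}$ is small.

Adjoin $\mathbf c_2,\dots,\mathbf c_\ell$, and then $\mathbf a_2,\dots,\mathbf a_\ell$. At each step the new diagonal entry contains a parameter, $\beta_{2k}$ or $\alpha_{2k}$, that appears in no other entry so far. Choose it large, and set all unspecified weights to zero. Since $\gamma$ ranges over a compact interval, we obtain bounded weights and Gram matrices at least $\mu I$, for a constant $\mu\in(0,1)$.

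**Step 2: the moments.** Let $X^\circ=X-I$. Consider trees with at least one edge in which some vertices are *marked* and every unmarked vertex has degree at least 3. Given any labelling of the vertices by $[n]$, assign weights as follows:

- an edge with labels $i,j$ has weight $X^\circ_{ij}$;
- an unmarked vertex of degree $m$ has weight $\alpha_m$;
- a marked vertex of degree $m$ and label $i$ has weight $\beta_mz_i$.

The value of a tree is the product of the weights, summed over all labellings and divided by the number of automorphisms. Let $\kappa(z)$ be the formal sum of these values. Define $\tilde{\mathbb E}\chi_S$ as the coefficient of $\prod_{i\in S}z_i$ in $e^{\kappa(z)}$. The only tree with at most two marks is a single edge, so the first two moments are as required. It remains to prove positivity.

Work with commuting variables satisfying $s_i^2=t_i^2=0$, and discard terms of degree greater than $\ell$ in $s$ or in $t$. Identify $\sum f_{S,T}s^St^T$ with its coefficient matrix. The matrix of a product $fg$ is $D(f\otimes g)D^\top$, where $D$ sends a pair of disjoint sets to its union and $\|D\|^2\le2^\ell$. Products therefore preserve positive semidefiniteness, and $\|fg\|\le2^\ell\|f\|\|g\|$.

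The moment matrix $(\tilde{\mathbb E}\chi_S\chi_T)_{S,T}$ corresponds to
$$\tilde{\mathbb E}\prod_i(1+s_i\chi_i)(1+t_i\chi_i)=\exp\Big(\sum_is_it_i(1+\gamma_i\partial_i-\partial_i^2)\Big)e^{\kappa(z)}\Big|_{z=s+t}. \tag{12}$$
Indeed, both sides equal $\prod_i\big(1+s_it_i+(s_i+t_i+\gamma_is_it_i)\partial_i\big)e^\kappa$ at $z=0$.

Expand the right side into diagrams. Each factor $s_it_i$ gives a *double vertex*, which is isolated, replaces one marked vertex, or glues two marked vertices together. The remaining marked vertices have colour $s$ or $t$. Labels are summed freely, so values multiply over connected components. By the exponential formula, (12) equals
$$e^{\kappa(s)}e^{\kappa(t)}e^{C(s,t)},$$
where $C$ sums the $O(1)$ connected diagrams that involve both $s$ and $t$. The element $e^{\kappa(s)}e^{\kappa(t)}$ is positive semidefinite, so it suffices to prove $e^C\succeq0$.

**Step 3: norms of diagrams.** Regard an $s$-mark as an input leg and a $t$-mark as an output leg. Up to a constant factor, it suffices to bound the resulting operator between tensor powers of $\mathbb R^n$. We use the following observation, in the style of [MiS].

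> Suppose a tree has both input and output legs, and each vertex meets at least two edges or legs. Then its operator has norm $O(1)$.

To see this, orient a path from an input to an output. Cover the rest of the tree by successively adding paths to leaves, each oriented according to a leg at its leaf. Every vertex now has something entering and something leaving. The operator is then a composition of copies of $X^\circ$, bounded diagonal weights, and the norm-one maps $\sum_ie_i^{\otimes j}(e_i^{\otimes k})^\top$ with $j,k\ge1$.

First consider a diagram without double vertices, which is a tree. Suppose some edge has both colours on each of its sides. Deleting it leaves two trees to which the observation applies. Run their two compositions until they reach the endpoints of the deleted edge. That edge then acts as diagonal multiplication by $X^\circ_{ij}$. The diagram therefore has norm $O(\eta)$.

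A diagram with double vertices is block diagonal in their labels. Fix these labels and delete the double vertices, which leaves a forest. An edge to a double vertex labelled $i$ becomes the vector $X^\circ e_i$, of norm at most $L$, and can be treated as either an input or an output. Each component therefore has norm $O(1)$.

Such an edge can instead be treated as a vertex weight of size at most $\eta$. Do this for one edge if the component has at least two such edges, or has one such edge and both colours. The vertex concerned met at least three edges or legs, so the observation still applies and gives $O(\eta)$. An edge with both ends at double vertices also contributes a factor of at most $\eta$.

By connectivity, $C=C_0+O(\eta)$ in norm, where $\|C_0\|=O(1)$ and $C_0$ consists of two kinds of diagrams:

- two-coloured trees in which every edge has a monochromatic side;
- a single double vertex with monochromatic branches.

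**Step 4: the main term.** Let $B_i(s)$ be the generating function of a branch of colour $s$ attached by one edge to a vertex labelled $i$. Put
$$\Phi_i(s)=s_i\sum_{k\ge0}\frac{B_i(s)^k}{k!}\,\mathbf c_k+\sum_{k\ge2}\frac{B_i(s)^k}{k!}\,\mathbf a_k,\qquad\rho_i(s)=(\Phi_i(s),\mathbf a_1).$$
Decomposing a branch at its first vertex gives $B=X^\circ\rho$.

A tree has at most one edge that separates the two colours, since the part between two such edges would contain a mark. Trees with such an edge contribute $\rho(s)^\top X^\circ\rho(t)$.

In any other tree of the first kind, orient each edge away from its monochromatic side. No vertex has two outgoing edges, so there is a unique sink, and its branches are monochromatic. Suppose it has $j$ branches of colour $s$ and $k$ of colour $t$. The absence of a separating edge means exactly that:

- $j,k\ge2$, if the sink is unmarked;
- $k\ge2$, if it is marked $s$;
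- $j\ge2$, if it is marked $t$.

The weight of the sink is $\alpha_{j+k}$ or $\beta_{j+k}$ accordingly. A double vertex allows all $j,k\ge0$ and has total weight $\omega_{j+k}$.

Writing $\Phi_i^\perp=\Phi_i-\rho_i\mathbf a_1$, we obtain
$$C_0=\sum_i(\Phi_i(s),\Phi_i(t))+\rho(s)^\top X^\circ\rho(t)=\sum_i(\Phi_i^\perp(s),\Phi_i^\perp(t))+\rho(s)^\top X\rho(t).$$
The $\mathbf c_0$-coordinate of $\Phi^\perp_i(s)$ is $s_i$. By Step 1 and $X\succeq0$, it follows that $C_0\succeq\mu\sum_is_it_i$. Therefore
$$e^{C_0}\succeq e^{\mu\sum_i s_it_i}=\operatorname{Diag}(\mu^{|S|})\succeq\mu^\ell I.$$
Since $\|e^C-e^{C_0}\|=O(\eta)$, a small enough $\eta$ gives $e^C\succeq0$. $\square$

### 4.7 Proof of the upper bound in Theorem 2

**Lemma 7.** *Fix $\ell$ and $\varepsilon>0$. Outside an event of probability at most $2e^{-(J+2)n}$, the event $\mathcal E_x^\ell$ implies that $|r|_1\le K$ and $r-sx\in\mathcal A_\varepsilon$ for some $|s|\le4K$. For $\ell=1$, one can take $s=pR\,\mathbf1^\top x$.*

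*Proof.* Take $\delta$ from Lemma 5, and assume $\mathcal K\cap\mathcal E_x^\ell$. It suffices to find a constant $\eta>0$ and a real $s$ with $Q_\eta(r-sx)\le\delta$. Indeed, this gives $|(r-sx)_-|_1\le1$. Since each side has at least $n/3$ vertices, $|s|\le4K$, and Lemma 5 applies.

For $\ell=1$, the inequality $\langle M,Y\rangle\ge0$ gives $Q_\eta(h)\le R$. The claim follows from (1).

For general $\ell$, choose $b$ close to 1, then $\xi>0$ small, then $\pi\le\min(\xi/18,q_{\max}/3)$ small and positive. Let $w_i\in[\frac12,2]$ be $n/2$ divided by the size of the side containing $i$. Given $Y\in\mathcal Y_\eta$ with $\sum_ix_iY_{ii}=0$, set
$$q_i=\pi(Y_{ii}+\xi w_i),\qquad X_{ii}=1,\qquad X_{ij}=\frac{\pi Y_{ij}}{\sqrt{q_i(1-q_i)q_j(1-q_j)}}\quad(i\ne j).$$
Then $x^\top q=0$, $\pi\xi/2\le q_i\le3\pi$, and $q_i(1-q_i)\ge\pi\max(Y_{ii},\xi/4)$. Hence $X\succeq0$, $\|X\|\le1+4/\xi$ and $|X_{ij}|\le4\eta/\xi$ for $i\ne j$.

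For small $\eta$, Lemma 6 gives a pseudoexpectation with $\tilde{\mathbb E}y_i=q_i$ and $\tilde{\mathbb E}y_iy_j=q_iq_j+b^2\pi Y_{ij}$ for $i\ne j$. Moving the vertices indicated by $y$ cannot increase the pseudoexpected cut size. By (2),
$$0\le\tilde{\mathbb E}\,y^\top My\le h^\top q-q^\top Wq-b^2\pi\langle W,Y\rangle+R\pi n.$$
Using $\mathcal K$ and (4), we get
$$b^2\langle W,Y\rangle\le\sum_ih_iY_{ii}+\big(2\xi(K+1)+9\pi K+R\big)n.$$
Since $0\le\sum_ih_iY_{ii}\le(K+1)n$, the constants can be chosen so that $\langle W-\operatorname{Diag}h,Y\rangle\le\delta n/2$ for all these $Y$.

The linear function $\sum_ix_iY_{ii}$ takes both signs on the compact convex set $\mathcal Y_\eta$. A Lagrange multiplier $s'$ therefore removes the constraint and gives $Q_\eta(h-s'x)\le\delta/2$. Now apply (1). $\square$

Let $\mathcal B_\varepsilon$ be the event that $|r|_1\le2K$ and $d=r-sx\in\mathcal A_\varepsilon$ for some $|s|\le4K$.

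**Lemma 8.**

1. *For each $\theta>0$ there is $\varepsilon>0$ with $\mathbb P(\mathcal B_\varepsilon)\le e^{-(J-\theta)n}$ for large $n$.*
2. *For each $\delta>0$ and Lipschitz $f$, there are $\varepsilon,\theta>0$ with the following property. For large $n$, the probability that $\mathcal B_\varepsilon$ holds with an $s$ for which $|s|\ge\delta$ or $|\operatorname{avg}f(d)-\int f\,d\nu_*|\ge\delta$ is at most $e^{-(J+\theta)n}$.*

*Proof.* Let $Z$ be standard normal. We first show that, for fixed Lipschitz functions $\psi_+,\psi_-$,
$$\frac1n\log\mathbb E\exp\sum_i\psi_{x_i}(r_i)\le\sup_t\Big\{-\frac{t^2}2+\frac12\sum_\pm\log\mathbb Ee^{\psi_\pm(Z+t)}\Big\}+o(1). \tag{13}$$
By uniform approximation, we may assume that their first three derivatives are bounded. As a function of one entry $w=W_e$, the exponential $\Psi$ on the left has its first three derivatives bounded by $C\Psi(0)e^{C|w|}$. Taylor's formula shows that replacing $W_e$ by an independent $N(0,1/n)$ variable multiplies the expectation by $1+O(R/n)$. Replacing all entries costs a factor $e^{O(Rn)}=e^{o(n)}$.

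In the Gaussian model, $r$ has the law of $(\sqrt{1-2/n}\,Z_i+T)_i$, where the $Z_i$ are standard normal, $T\sim N(0,1/n)$, and all are independent. Conditioning on $T$ and applying Laplace's method proves (13).

For $L>0$, define
$$\psi_L(v)=-\inf_{u>0}\{t_*/u+L(u-v)_+\}.$$
This function is nonpositive and $L$-Lipschitz. As $L\to\infty$, it decreases to the function $\psi_\infty$ equal to $-t_*/v$ for $v>0$ and to $-\infty$ otherwise. On $\mathcal B_\varepsilon$, let $u$ witness $d\in\mathcal A_\varepsilon$. Then $g=\operatorname{avg}(1/u)$ lies in $[0,7K]$, and
$$t_*g+\operatorname{avg}\psi_L(d-g\mathbf1)\ge-L\varepsilon.$$

By treating $f$ and $-f$ separately and adding a constant, we may assume that $\int f\,d\nu_*=-\delta$ and that the deviation in part 2 is $\operatorname{avg}f(d)\ge0$. For $\kappa\in[0,1]$, define
$$H_{L,\kappa}(t,g,s)=t_*g-\frac{t^2}2+\frac12\sum_\pm\log\mathbb E\,e^{\psi_L(Z+t-g\pm s)+\kappa f(Z+t\pm s)}.$$
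Round $(g,s)$ to a finite grid of mesh $\varepsilon$, and apply Markov's inequality and (13). Each probability in the lemma is then at most
$$\exp\big(n(\sup H_{L,\kappa}+O_{L,f}(\varepsilon)+o(1))\big),$$
where the supremum is over $t\in\mathbb R$ and the relevant range of $(g,s)$. We take $\kappa=0$, except for the event $\operatorname{avg}f(d)\ge0$.

The function $H_{L,\kappa}$ tends to $-\infty$ as $|t|\to\infty$, uniformly in its other parameters. By Dini's theorem, the suprema converge to those of $H_{\infty,\kappa}$ as $L\to\infty$. Now
$$H_{\infty,0}(t,g,s)=-\tfrac12(t-t_*)^2+\tfrac12\sum_\pm F(t-g\pm s,\,t_*).$$
Its maximum is $-J$, attained only at $(t_*,g_*,0)$. At that point $\partial_\kappa H_{\infty,\kappa}|_{\kappa=0}=\int f\,d\nu_*<0$. By compactness, the supremum is strictly below $-J$ if we require $|s|\ge\delta$, or if we take $\kappa>0$ small. Choose $L$ large and then $\varepsilon$ small. $\square$

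Lemmas 7 and 8 give $\mathbb P(\mathcal E_x^\ell)\le e^{-Jn+o(n)}$. A union bound over the $2^n$ cuts completes the proof of Theorem 2. Corollary 3 is the case $p=1/2$. $\square$

### 4.8 Proof of Theorem 4

Now $p$ is fixed, and we write $\mathcal E_x=\mathcal E_x^1$. Call a probability *negligible* if it is at most $e^{-(J+\Omega(1))n}$, uniformly in $x$. By Theorem 2, the sum of negligible probabilities over all cuts is at most $e^{-\Omega(n)}\,\mathbb P(G\text{ is exact})$.

**Part 2.** Combine Lemma 7 for $\ell=1$ with the second part of Lemma 8. Here $s=p\,\mathbf1^\top x/(\sigma\sqrt n)$ and $h=d+pR\mathbf1$. The cut has size $\frac12|E|+\frac14\sigma\sqrt n\sum_ih_i$, and $\nu_*$ has mean $2t_*$. This gives the formula for $\mathrm{MAXCUT}(G)$.

**Part 3.** Let $B$ be the event in question. Resample independently the at most $\tau n^2$ pairs on which it depends. The new row sums $r'$ have the law of $r$ and are independent of $B$. Hoeffding's inequality and a union bound over sign vectors give
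$$\mathbb P(|r-r'|_1>\varepsilon)\le2^ne^{-\varepsilon^2\sigma^2n/(8\tau)}.$$
For small $\tau$, this is at most $e^{-(J+2)n}$. Outside this event and the exceptional event of Lemma 7, $\mathcal E_x$ implies that $r'$ satisfies $\mathcal B_{2\varepsilon}$. Choosing $\varepsilon$ by Lemma 8, we obtain
$$\mathbb P(\mathcal E_x\cap B)\le e^{-(J-\theta/4)n}\,\mathbb P(B)+3e^{-(J+2)n}\le2e^{-(J+3\theta/4)n}. \tag{14}$$
Sum over $x$ and apply Theorem 2.

**Part 4.** A given set of size $k$ is a module with probability at most $\max(p,1-p)^{(k-1)(n-k)}$. For a large constant $k_0$, the total over all sets with $k_0\le k\le n-k_0$ is negligible. Polynomially many sets remain. For each of them, being a module depends on $O(n)$ pairs and has probability $e^{-\Omega(n)}$, so part 3 applies.

**Part 1.** We first show that small principal submatrices of $M$ are positive definite. After removing a negligible part of $\mathcal E_x$, we may assume that $\mathcal K$ holds, that $\|W\|=O(1)$, and that every degree is within $\sigma^2n/4$ of $pn$. The norm bound follows from Hoeffding's inequality and a net argument. The degree bound follows from (14).

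Fix $i$, and let $V_i=\{j\ne i:h_j\le4(K+1)/\sigma^2\}$. By (4), this set contains at least $\sigma^2n/3$ neighbours of $i$ and at least $\sigma^2n/3$ non-neighbours. Let $\bar A$ be the average of $A_{ij}$ over $j\in V_i$. Put $y_j=x_ix_j(A_{ij}-\bar A)$ on $V_i$, and $y_j=0$ elsewhere. Then
$$y\perp x,\qquad\|y\|^2=\Omega(n),\qquad e_i^\top My=R\|y\|^2,\qquad y^\top My=O(\|y\|^2).$$
The Cauchy–Schwarz inequality for $M\succeq0$ gives $h_i\ge h_0$, for a constant $h_0>0$.

For a fixed vertex set $T$, the net argument gives
$$\mathbb P(\|W_{TT}\|>h_0/2)\le2\cdot9^{|T|}e^{-h_0^2\sigma^2n/16}.$$
For small $\tau\le1/3$ and $|T|\le\tau n$, this is at most $e^{-\theta n}$, with $\theta$ independent of $\tau$. Apply (14), and decrease $\tau$ until there are at most $e^{\theta n/4}$ such sets. Outside a negligible part of $\mathcal E_x$, formula (2) now gives
$$M_{TT}\succ0\quad\text{whenever }|T|\le\tau n. \tag{15}$$
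By Chernoff's inequality, we may also assume that every bipartition with both parts of size at least $\tau n$ is crossed by $\Omega(n^2)$ high entries of $W$.

Let $\mathcal D_x=\mathcal E_x\cap\{\operatorname{rank}M\le n-2\}$. On this event, $M$ has a nonconstant kernel vector $y$. Since $M\mathbf1=0$, (15) shows that every level set of $y$ has fewer than $(1-\tau)n$ vertices. The level sets can therefore be grouped into two parts of size at least $\tau n$.

Lowering a high entry $W_{ij}$ between these parts changes $y^\top My$ from $0$ to $-R(y_i-y_j)^2<0$. Let $N$ count the high entries whose lowering destroys $\mathcal E_x$, with $N=0$ outside $\mathcal E_x$. We have shown that $N=\Omega(n^2)$ on all but a negligible part of $\mathcal D_x$.

On the other hand, (2) shows that $\mathcal E_x$ is increasing in each $W_e$, and the high value of $W_e$ is at least $R\sigma^2$. Conditioning on all other entries, as in the Margulis–Russo formula, gives
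$$R\sigma^2\,\mathbb EN\le\mathbb E\Big[\mathbf 1_{\mathcal E_x}\sum_eW_e\Big]\le Kn\,\mathbb P(\mathcal E_x)+n^2\,\mathbb P(\mathcal K^c).$$
By Markov's inequality, $\mathbb P(\mathcal D_x)\le O(n^{-1/2})\,\mathbb P(\mathcal E_x)$, up to a negligible term. Rearranging gives the same bound with $\mathcal E_x\setminus\mathcal D_x$ in place of $\mathcal E_x$. The events $\mathcal E_x\setminus\mathcal D_x$ are disjoint for distinct partitions, so summing over $x$ proves part 1. $\square$

## 5. Concluding Remarks

Exact graphs are exponentially rare, but they far outnumber the bipartite graphs and the known exact joins. Their frequency is governed by one scalar condition on the cut margins, and every fixed level of the Lasserre hierarchy has the same exponential rate.

Three questions remain open. The first is to find the rate when the graph or its complement has bounded average degree, and in particular to decide where joins stop being the typical exact graphs. The second is to determine the subexponential factor in Theorem 2, including whether level 2 certifies unboundedly many times more graphs than level 1. The third is to determine how fast $\ell$ must grow with $n$ before the rate falls below $c_*$.
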